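# A Kalman-Type Covariance Recursion under Delayed and Asymmetric Information: An Exact Uniform Stability Test and Undecidability of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimator that Li, Qi and Ding assign to the less informed of two controllers in a linear Gaussian system with delayed, nested information. It uses the minimum-variance measurement update and replaces the private input of the other controller by zero. The control gains are held at their steady-state values. We prove that the error covariance obeys an exponential bound, uniformly over the sensors and initial covariances of the less informed controller, if and only if $A+B_2K^2$ and $B_2K^2$ have a common quadratic Lyapunov function. For a given sensor, in contrast, no general test exists. We construct one controllable and observable system, with a nilpotent plant matrix and positive definite weights and noise covariances, for which it is undecidable from the common initial covariance whether the recursion converges or grows exponentially. For scalar plants started at the steady state of the informed filter, we give a closed-form convergence criterion. In particular, the convergence asserted by Li, Qi and Ding fails in general.

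**Index Terms**—Asymmetric information, Kalman filtering, covariance recursion, common Lyapunov function, undecidability.

## I. Introduction

When two controllers act on one plant and information passes between them in one direction only, the less informed controller must estimate a state driven by an input it cannot see. That input responds to the controller's own estimation error. The error covariance therefore sits in a feedback loop that ordinary Kalman filtering does not have.

### A. Related works

The Kalman covariance converges when the plant is observable and the noise covariances are positive definite [2]. Standard proofs use the monotonicity of the Riccati map, as do extensions such as filtering with intermittent observations [3]. Two-controller problems with nested information and a triangular plant were solved by Lessard and Nayyar [4] and by Lessard and Lall [5]. Filters that depend on the opponent's strategy also arise in zero-sum games [6].

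The closest work is that of Li, Qi and Ding [1]. They treat a general plant with one-step delayed measurements and split the informed controller's input into a common part and a private part. Their first estimator does not estimate the private part, but accounts for it exactly in the covariance. In this respect it resembles Schmidt's filter [7], except that the neglected variable depends on the filter's own error. Lemma 4 and Theorem 3 of [1] state that, under standard assumptions, this covariance converges and the closed loop is mean-square bounded.

Stability and boundedness questions are known to be undecidable for saturated linear systems [8] and for products of matrices [9]. Analytic maps can simulate Turing machines [10], even under perturbations [11]. In those results the saturation, switching or analytic map is supplied by the construction. Here the plant is linear and time invariant, the gains must be linear-quadratic optimal, and the only nonlinearity is the formula for the Kalman gain.

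### B. Contribution

We ask when the estimator of [1] is stable, and whether this can be checked. The contributions are the following.

(1) We characterize stability that is uniform over the sensors and initial covariances of controller 1 by two linear matrix inequalities. A common quadratic Lyapunov function is in general only sufficient for stability under switching [12]. Here it is also necessary, although nothing switches.

(2) We prove that convergence, boundedness and closed-loop mean-square boundedness are undecidable for one fixed system, with only the common initial covariance as input. The proof uses Conway's iterations [13], Minsky's two-counter technique [14] and error correction in the spirit of [11]. Its main new step is to make noisy measurement updates carry out the computation.

(3) We give the exact convergence criterion for scalar plants started at the steady state of the informed filter. It yields an elementary counterexample to Lemma 4 of [1].

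Section II states the problem and Section III presents the results. Section IV gives numerical examples, and Section V concludes. The longer proofs are in the Appendix.

**Notation.** For a matrix, $\|\cdot\|$ is the spectral norm. For a random vector, $\|z\|=(\mathbb E[z^\top z])^{1/2}$, and orthogonality is meant in $L^2$. For a deterministic vector, $|\cdot|$ is the $\ell^1$ norm. A matrix is Schur if its spectral radius is below one. We write $[X;Y]$ for $X$ stacked above $Y$. Superscripts 1 and 2 on signals, gains and covariances label the controllers.

## II. Problem Formulation

### A. System Model

The plant and sensors are

$$x_{k+1}=Ax_k+B_1u_k^1+B_2u_k^2+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,2. \tag{1}$$

The initial state and all noise variables are independent, centered and Gaussian, with covariances $\sigma$, $Q_w$, $Q_{v_1}$ and $Q_{v_2}$. Controller $i$ has stage cost $x^\top Q_ix+(u^1)^\top S_iu^1+(u^2)^\top R_iu^2$. The following assumption holds throughout and implies Assumptions 1 and 2 of [1].

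**Assumption 1.** Each pair $(A,B_i)$ is controllable and each pair $(A,C_i)$ is observable. All cost weights, all noise covariances and $\sigma$ are positive definite.

### B. Asymmetric Information Structure

At time $k$, controller 1 knows $y^1_0,\dots,y^1_{k-1}$, while controller 2 knows the past of both sensors. They form estimates $\hat x_k^1$ and $\hat x_k^2$ of $x_k$. Put $d_k=\hat x_k^2-\hat x_k^1$ and $B=[B_1\ B_2]$. The strategies of [1], with steady-state gains, are

$$[u_k^1;u_k^2]=K^1\hat x_k^1+[0;K^2d_k].$$

Here $K^1$ is the optimal regulator gain for $(A,B)$ with weights $Q_1$ and $\operatorname{diag}(S_1,R_1)$. The gain $K^2$ is given by the unique solution $P\succ0$ of

$$K^2=-(R_2+B_2^\top PB_2)^{-1}B_2^\top PA,\qquad P=F^\top PF+(K^2)^\top R_2K^2+Q_2, \tag{2}$$

where

$$H=B_2K^2,\qquad F=A+H.$$

Both $F$ and $A+BK^1$ are Schur. Whether these strategies form an equilibrium plays no role below.

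### C. The Estimation Problem

Estimator 2 is the Kalman predictor based on both sensors. Its error $e_k=x_k-\hat x_k^2$ has covariance $\Sigma_k^2$, which converges [2]. Estimator 1 starts from $\hat x_0^1=0$ and follows

$$\hat x_{k+1}^1=A(\hat x_k^1+G_k\iota_k)+BK^1\hat x_k^1,\qquad \iota_k=y_k^1-C_1\hat x_k^1. \tag{3}$$

With $D_k=\Sigma_k^1-\Sigma_k^2$, its gain and covariance are [1, Lemma 2]

$$
\begin{aligned}
G_k&=\Sigma_k^1C_1^\top(C_1\Sigma_k^1C_1^\top+Q_{v_1})^{-1},\\
\Sigma_{k+1}^1&=(F-AG_kC_1)D_k(F-AG_kC_1)^\top\\
&\quad+A(I-G_kC_1)\Sigma_k^2(I-G_kC_1)^\top A^\top+AG_kQ_{v_1}G_k^\top A^\top+Q_w.
\end{aligned}\tag{4}
$$

The initialization in [1] is the *common prior* $\Sigma_0^1=\Sigma_0^2=\sigma$. In Theorem 1 we also allow $\Sigma_0^1\succeq\Sigma_0^2=\sigma$. This means that $x_0=d_0+e_0$, with independent centered Gaussian terms, and that controller 2 knows $d_0$.

**Problem 1.** Determine when the solution of (4) is bounded and when it converges.

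## III. Main Results

We first rewrite (4) as a recursion for random vectors. We then treat all sensors at once, a single given sensor, and scalar plants.

### A. Decomposition of the Private Estimate

Let $\Pi_k$ be the orthogonal projection onto the span of the entries of $\iota_k$, applied entrywise.

**Lemma 1.** For all $k$, $\Sigma_k^1=\operatorname{Cov}(x_k-\hat x_k^1)$, $D_k=\operatorname{Cov}(d_k)$, and

$$d_{k+1}=F(d_k-\Pi_kd_k)+H\,\Pi_kd_k+n_k,\qquad \|n_k\|\le2\|A\|\,\|e_k\|. \tag{5}$$

The closed-loop state $(x_k,\hat x_k^1,\hat x_k^2)$ is mean-square bounded if and only if $\Sigma_k^1$ is bounded.

*Proof.* Controller 2 knows $d_k$, so $d_k$ and $e_k$ are uncorrelated. By (1) and (3),

$$x_{k+1}-\hat x_{k+1}^1=(F-AG_kC_1)d_k+A(I-G_kC_1)e_k-AG_kv_k^1+w_k.$$

The four terms are uncorrelated, and the covariance identities follow by induction. Hence $G_k\iota_k=\Pi_k(d_k+e_k)$.

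Let $\Pi_k'$ be the projection onto the innovation of estimator 2. Then

$$\hat x_{k+1}^2=A(\hat x_k^2+\Pi_k'e_k)+BK^1\hat x_k^1+Hd_k.$$

Subtracting (3) gives (5), with $n_k=A(\Pi_k'e_k-\Pi_ke_k)$.

If $\Sigma_k^1$ is bounded, so is $\|G_k\iota_k\|$. Since $A+BK^1$ is Schur, $\hat x_k^1$ is mean-square bounded, and so are $\hat x_k^2$ and $x_k$. The converse is immediate. ∎

The part of $d_k$ that sensor 1 misses is thus propagated by $F$, and the part it detects is propagated by $H$. The control design makes $F$ stable, but need not make $H$ stable.

### B. Uniform Stability over All Sensors

**Theorem 1.** Fix the plant, the weights, $Q_w$, sensor 2 and $\sigma$. The following are equivalent.

1. There is $\Omega\succ0$ with $F^\top\Omega F\prec\Omega$ and $H^\top\Omega H\prec\Omega$.
2. There are $c>0$ and $\theta\in(0,1)$ such that
$$\|\Sigma_k^1\|\le c\,(1+\theta^k\|\Sigma_0^1\|),\qquad k\ge0, \tag{6}$$
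for every $\Sigma_0^1\succeq\sigma$ and every time-invariant sensor $(C_1,Q_{v_1})$, of any output dimension, that satisfies Assumption 1.

*Proof.* The proof is given in Appendix A. ∎

**Remark 1.** If $B_2^\top PB_2\preceq R_2$, then (2) shows that condition 1 holds with $\Omega=P$.

**Remark 2.** Estimator (3) is in general not the conditional mean, because $\iota_k$ carries information about the private input. Add the term

$$H\Pi_kd_k=HD_kC_1^\top(C_1\Sigma_k^1C_1^\top+Q_{v_1})^{-1}\iota_k$$

to (3), and let $\Sigma_k^1$ be the resulting error covariance. By induction this gives the conditional mean, and it removes the term $H\Pi_kd_k$ from (5). Since $F$ is Schur, the first part of Appendix A then proves (6) for every system. The negative results below concern (3), not the conditional mean.

### C. Undecidability for a Given Sensor

**Theorem 2.** There exist

- a system with rational data that satisfies Assumption 1, with $A$ nilpotent and $B_1=B_2=C_2=Q_w=Q_{v_2}=I$,
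- matrices $\sigma_N\succ0$, $N\ge1$, whose entries are integer polynomials in $N$, and
- a recursively enumerable but undecidable set $\mathcal N$ of positive integers,

such that the solution of (4) with common prior $\sigma_N$ converges if $N\in\mathcal N$, and grows exponentially if $N\notin\mathcal N$.

Consequently, for this system no algorithm decides from $\sigma$ whether $\Sigma_k^1$ converges, whether it is bounded, or whether the closed loop is mean-square bounded.

*Proof.* The proof is given in Appendix B. ∎

**Remark 3.** No computable function of $N$ bounds $\sup_k\operatorname{Tr}\Sigma_k^1$ for all $N\in\mathcal N$. Otherwise one could recognize $N\notin\mathcal N$ by iterating (4) until the bound is exceeded, and $\mathcal N$ would be decidable. The construction uses exact data, and we have not tried to keep its dimension small.

### D. Steady State for Scalar Plants

**Theorem 3.** Let the plant be scalar, with $A=a\ne0$, $C_1=1$, $Q_{v_1}=r$ and $H=h$. Let the common prior be $S=\lim_k\Sigma_k^2$. Put

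$$V=S+r,\qquad f=h+\frac{ar}{V},\qquad \delta=\frac{a^2rS}{V}+Q_w-S,\qquad b=(1-f^2)V-\delta.$$

Then $\Sigma_k^1$ converges if and only if either $|h|<1$, or both $b>0$ and $b^2\ge4(h^2-1)\delta V$. Otherwise $\Sigma_k^1\to\infty$.

*Proof.* We have $\Sigma_k^2=S$ for all $k$. The posterior variance from both sensors is smaller than the posterior variance $rS/V$ from sensor 1 alone, so $\delta>0$. Substituting $1-G_k=r/(D_k+V)$ in (4) gives

$$D_{k+1}=\delta+\frac{f^2VD_k+h^2D_k^2}{D_k+V},\qquad D_0=0. \tag{7}$$

The right side is nondecreasing in $D_k$. Hence $D_k$ increases to the least positive fixed point if there is one, and to infinity otherwise. The fixed points solve $(h^2-1)D^2-bD+\delta V=0$, which has a positive root exactly in the stated cases. ∎

## IV. Numerical Example

Take a scalar plant with $A=2$. Let all input and output coefficients, weights and noise variances equal one, and use the prior of Theorem 3. Then

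$$h=-\tfrac{1+\sqrt5}{2},\qquad S=\tfrac{5+\sqrt{33}}{4},\qquad f\approx-1.075,\qquad\delta\approx1.229.$$

Since $|h|>1$ and $b<0$, the covariance diverges. As (7) has no nonnegative fixed point, convergence also fails for any sequence of gains tending to $K^2$. Table I compares (7) with the conditional mean of Remark 2, whose recursion is (7) without the term $h^2D_k^2$.

**Table I.** The gap $D_k$.

| $k$ | 1 | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|---|
| Estimator (3) | 1.23 | 3.10 | 6.88 | 15.74 | 38.06 | $\infty$ |
| Conditional mean | 1.23 | 2.29 | 2.86 | 3.09 | 3.17 | 3.21 |

The example in [1] has $\|A\|\le1.02$, $B_2=\operatorname{diag}(0.35,0.4)$ and weights $Q_2=R_2=2I$. The gain $-B_2^{-1}A/2$ has cost matrix at most $9I$, so $P\preceq9I$ and $B_2^\top PB_2\prec R_2$. Remark 1 therefore explains why no divergence appears there.

## V. Conclusion

For the recursion (4), stability that is uniform over sensors and initial covariances is decided by two linear matrix inequalities. Convergence for a given sensor and prior is undecidable. No algorithmically checkable hypothesis can therefore describe exactly when the steady-state claim of [1] holds, although one added term in the estimator restores boundedness. The least dimension in which undecidability occurs remains open.

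## Appendix

### A. Proof of Theorem 1

The covariance $\Sigma_k^2$ is at most that of the Kalman predictor using sensor 2 alone. Hence $\Sigma_k^2$ and $\|n_k\|$ are bounded uniformly in $k$, in sensor 1 and in $\Sigma_0^1$.

Assume condition 1. Choose $\theta\in(0,1)$ with $F^\top\Omega F\preceq\theta\Omega$ and $H^\top\Omega H\preceq\theta\Omega$. The vectors $\Pi_kd_k$ and $d_k-\Pi_kd_k$ are uncorrelated, so (5) gives

$$\|\Omega^{1/2}d_{k+1}\|\le\sqrt\theta\,\|\Omega^{1/2}d_k\|+\|\Omega^{1/2}n_k\|.$$

Iterating and squaring proves (6).

Now suppose that condition 1 fails. We use the standard separation argument for matrix inequalities [15]. Since $F$ is Schur, $F^\top\Omega F\prec\Omega$ forces $\Omega\succ0$. The subspace

$$\{(\Omega-F^\top\Omega F,\ \Omega-H^\top\Omega H):\Omega=\Omega^\top\}$$

therefore contains no pair of positive definite matrices. It is thus orthogonal to a nonzero pair $X,Y\succeq0$, which means that

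$$D:=X+Y=FXF^\top+HYH^\top\ne0.$$

Write $D=LL^\top$ with $L$ of full column rank, and $Y=LJL^\top$ with $0\preceq J\preceq I$. Let $L^+$ be a left inverse of $L$. For $s>0$ choose

$$C_1=[J^{1/2}L^+;\ s^{-1}I],\qquad Q_{v_1}=\operatorname{diag}\big(s(I-J)+I,\ sI\big),\qquad\Sigma_0^1=\sigma+sD.$$

This sensor satisfies Assumption 1.

We claim that $D_k/s\to D$ as $s\to\infty$, for each fixed $k$. This holds for $k=0$. If it holds for $k$, then $\operatorname{Cov}(\iota_k)/s\to I$, and

$$\operatorname{Cov}(\Pi_kd_k)/s=D_kC_1^\top\operatorname{Cov}(\iota_k)^{-1}C_1D_k/s\ \to\ LJL^\top=Y.$$

Thus $\operatorname{Cov}(d_k-\Pi_kd_k)/s\to X$, and (5) gives $D_{k+1}/s\to FXF^\top+HYH^\top=D$.

If (6) held, dividing by $s$ and letting $s\to\infty$ would give $\|D\|\le c\,\theta^k\|D\|$ for every $k$. This is impossible. ∎

### B. Proof of Theorem 2

The configuration of a counter machine will be stored in regression coefficients between entries of $d_k$. While the machine runs, these entries are amplified, so the effect of the noise is summable. After it halts, they are attenuated until they reach a region where (4) is a contraction. We choose four large integers $\kappa,r_0,\rho,\lambda$, in this order.

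**Step 1: A machine and its smooth simulation.**

We use the following consequence of [13]. There are an integer $p$ and positive rationals $a_0,\dots,a_{p-1}$ such that $N\mapsto a_{N\bmod p}N$ maps the positive integers to themselves, and the set $\mathcal N$ of integers whose orbit contains 1 is undecidable. It is obtained by applying Conway's prime-exponent encoding to a universal register machine that clears its registers before halting. Clearly $\mathcal N$ is recursively enumerable.

A two-counter machine started at $(m_1,m_2)=(N,0)$ follows this orbit by alternating two *passes*.

- The first pass moves counter 1 to counter 2, one unit per step. It records the residue $i$ of the number modulo $p$, and whether the number equals 1.
- The second pass empties counter 2, one unit per step. With $a_i=u/v$ in lowest terms, it adds $u$ to counter 1 at every $v$-th step. If the number was 1, it instead adds nothing and halts at the end.

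The machine halts exactly when $N\in\mathcal N$, and then both counters are zero.

Formally, each of the finitely many states $q$ tests a counter $i(q)$. If that counter is positive, the machine adds a fixed vector $\Delta(q)$ to $m$ and moves to state $q^+$. If it is zero, the pass ends and the machine moves to state $q^0$ or halts.

Let $t_j^*=(b_j^*,m_j^*)$ be the configuration at step $j$, where $b_j^*$ is the unit vector $\mathbf e_q$ of the current state. Put $\mathbf e_{\rm halt}=0$, so that $t_j^*=0$ after halting. Call $j$ *active* if $b_j^*\ne0$.

For a real parameter $\omega$, define

$$\chi(x)=\frac1{1+e^{-2\omega}x^2},\qquad Z(x)=3\chi(\kappa x)^2-2\chi(\kappa x)^3,$$

$$\psi(x)=x+2(1-x)\big(1-\chi(x)\big)-2x\big(1-\chi(1-x)\big).$$

The function $Z$ takes values in $[0,1]$ and serves as a zero test, while $\psi$ pulls values toward 0 and 1. With $Z_q=Z(m_{i(q)})$ and $\psi$ applied entrywise, define $\Phi_\omega(b,m)=(b',m')$ by

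$$
\begin{aligned}
b'&=\psi\Big(\sum_qb_q\big[(1-Z_q)\mathbf e_{q^+}+Z_q\mathbf e_{q^0}\big]\Big),\\
m_i'&=\big(1-Z(m_i)\big)m_i+\sum_qb_q(1-Z_q)\Delta_i(q).
\end{aligned}
$$

Also define the gain $g_\omega(b,m)=\frac72-3\chi(\sum_qb_q)\in[\frac12,\frac72]$.

**Lemma 2.** The following holds for all large $\kappa$, uniformly in $N$ and $j$. Let $t_0=t_0^*$. Suppose that for all $l<j$,

$$|\omega_l|\le\kappa^{-2},\qquad|t_{l+1}-\Phi_{\omega_l}(t_l)|\le\eta_l\le\kappa^{-4},$$

and that the sum of $\eta_l$ over active $l<j$ is at most $\kappa^{-4}$. Then $|t_j-t_j^*|\le\kappa^{-2}$.

*Proof.* We use induction on $j$. Constants $c$ in this proof depend only on the machine. If $x$ is within $\kappa^{-2}$ of an integer $n\ge0$ and $|\omega|\le1$, then

$$|Z(x)-\mathbf 1_{\{n=0\}}|\le c\kappa^{-4}(1+n)^{-4}.$$

This follows from $Z(x)\le3\chi(\kappa x)^2$ and $1-Z(x)\le3(1-\chi(\kappa x))^2$.

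For every $\omega$ we have $\psi(0)=0$, $\psi(1)=1$ and $\psi'(0)=\psi'(1)=\tanh\omega$. Hence $|\psi'|\le\frac12$ on fixed neighborhoods of 0 and 1 when $|\omega|$ is small.

Put $\varepsilon_l=|b_l-b_l^*|$ and $\gamma_{l,i}=|m_{l,i}-m^*_{l,i}|$. For active $l$, put $\tau_l=\kappa^{-4}(1+n)^{-4}$, where $n$ is the exact value of the tested counter. Put $\tau_l=0$ otherwise. For $l<j$, the induction hypothesis gives

$$\varepsilon_{l+1}\le\tfrac12\varepsilon_l+c\tau_l+\eta_l,$$

$$
\gamma_{l+1,i}\le c(\varepsilon_l+\tau_l)+\eta_l+
\begin{cases}\gamma_{l,i}+c\kappa^{-4}(m^*_{l,i})^{-3},&m_{l,i}^*\ge1,\\ c\kappa^{-4},&m^*_{l,i}=0.\end{cases}
$$

The first inequality shows that $\varepsilon_l\le c\kappa^{-4}$ for $l\le j$.

Within a pass, the tested counter takes each value at most once, and the other counter takes each positive value a bounded number of times. Over the steps $l<j$ of two consecutive passes, the terms $\tau_l$, $\eta_l$ and $\kappa^{-4}(m_{l,i}^*)^{-3}$ therefore sum to at most $c\kappa^{-4}$. By the first inequality, so do the terms $\varepsilon_l$.

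Each exact counter is zero at the end of every second pass, and at all steps after halting. Sum the second inequality from the last step at which that counter was zero, or from step 0. This gives $\gamma_{j,i}\le c\kappa^{-4}$. Thus $|t_j-t_j^*|\le c\kappa^{-4}\le\kappa^{-2}$. ∎

Fix such a $\kappa\ge2$. Take it large enough that $|\omega|\le\kappa^{-2}$ and $|t-t_j^*|\le\kappa^{-2}$ imply

$$g_\omega(t)\ge1.9\ \text{ for active }j,\qquad g_\omega(t)\le0.6\ \text{ otherwise}. \tag{8}$$

**Step 2: Gates built from measurement updates.**

Take $B_2=I$. Given $F$ and $M\succ0$ with $F^\top(I+M)F\prec I$, set

$$A=(I+M)F,\qquad R_2=M^{-1},\qquad Q_2=I-F^\top(I+M)F.$$

Then $P=I$ solves (2), with $H=-MF$ and $A+H=F$. Let all other weights, together with $B_1$, $C_2$, $Q_w$ and $Q_{v_2}$, be identity matrices.

Divide the state into blocks arranged in a ring. The matrix $F$ maps each block to the next, while $M$, $C_1$, $Q_{v_1}$ and $\sigma$ are block diagonal. We use three types of block.

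| Type | $F$ | $M$ on the next block | $H$ | $A$ | Sensor 1 | Its noise covariance |
|---|---|---|---|---|---|---|
| split | $\frac12[I;0]$ | $\begin{bmatrix}I&I\\I&2I\end{bmatrix}$ | $-\frac12[I;I]$ | $[I;\frac12I]$ | one row $\ell$ | $1$ |
| linear | $-\epsilon T$ | $\epsilon^{-1}I$ | $T$ | $-(1+\epsilon)T$ | $I$ | $I$ |
| cutoff | $-\rho^{-1}I$ | $\rho I$ | $I$ | $-(1+\rho^{-1})I$ | first two entries | $\rho I$ |

Here $T$ is any rational matrix, $\epsilon>0$ is a rational with $\epsilon(1+\epsilon)\|T\|^2<1$, and $\rho\ge2$. In each case $F^\top(I+M)F\prec I$.

The covariances $\Sigma_k^1$ and $\Sigma_k^2$ stay block diagonal, so (5) holds block by block. A *thread* is the sequence of blocks of $d_k$ obtained by starting in some block at time 0 and advancing one block per step.

From now on, constants in $O(\cdot)$ do not depend on time or on $N,r_0,\rho,\lambda$. The norms of $A$, $F$ and $H$ are $O(1)$. Sensor 2 gives $\Sigma_k^2\preceq AA^\top+I$ for $k\ge1$, so $e_k$ and $n_k$ are $O(1)$ for $k\ge1$. In particular, along each thread,

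$$\|d_{k+1}\|=O(1+\|d_k\|),\qquad k\ge1. \tag{9}$$

By (5), a split block maps $d$ to $[\frac12d-\Pi d;\,-\frac12\Pi d]+O(1)$, where $\Pi$ projects onto an innovation $\ell d+O(1)$. In a linear block, $\|d-\Pi d\|\le\|d-\iota\|=O(1)$, so the output is $Td+O(1)$.

A *gate* is a split block followed by a linear block with $T=[\,2U\quad{-4U-2W}\,]$. It performs

$$d\ \mapsto\ Ud+W\,\Pi d+O(1). \tag{10}$$

The rational matrices $U,W$ and the row $\ell$ are arbitrary, and $U,W$ may be rectangular. If $\ell=0$, then $\Pi d=0$. Since $T[I;\frac12I]=-W$, the two blocks of $A$ in a gate have product $(1+\epsilon)W$.

**Step 3: The ring.**

An *ideal* gate is (10) without the error term, with $\Pi$ projecting onto $\ell d$. Consider an input

$$d=\Lambda\,(\alpha,\ e^{\omega}\beta,\ t\alpha), \tag{11}$$

where $\alpha,\beta$ are orthonormal random variables, $\Lambda>0$, and $t=(b,m)$ is deterministic. A number $x$ is represented by the entry $\Lambda x\alpha$.

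The average of the projections onto $\Lambda(e^\omega\beta+x\alpha)$ and $\Lambda(e^\omega\beta-x\alpha)$ maps

$$\alpha\mapsto(1-\chi(x))\alpha,\qquad\beta\mapsto\chi(x)\beta.$$

Two ideal gates can therefore multiply any entry proportional to $\alpha$ or to $\beta$ by $\chi(x)$, while keeping copies of all entries. The maps $\Phi_\omega$ and $g_\omega$ use only this operation and rational linear combinations. Also, $2(1-\chi(1))e^\omega=1/\cosh\omega$. Hence a fixed finite list of ideal gates, the *program*, maps (11) to

$$g_\omega(t)\,\Lambda\,\big(\alpha,\ \beta/\cosh\omega,\ \Phi_\omega(t)\alpha\big). \tag{12}$$

All its projections use the original entry $\Lambda e^\omega\beta$. For $|\omega|\le1$, every measured variable thus has norm at least $\Lambda/e$. Every intermediate vector is $O(\Lambda(1+|t|))$, because $0\le\chi\le1$.

The ring consists of the following parts, in order:

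1. an input gate with $\ell=0$, $U=I$, $W=-I$;
2. an idle gate with $\ell=0$, $U=I$, $W=0$;
3. the program;
4. a cutoff block;
5. a cleaning gate, which measures the first entry of $(\zeta,\xi,z)$ and returns $(\Pi\zeta,\ \xi-\Pi\xi,\ \Pi z)+O(1)$.

The idle gate makes $A$ nilpotent. Sensor 1 sees every linear block in full, and $A$ is injective on every other block, so $(A,C_1)$ is observable. Assumption 1 therefore holds.

On the split block of the input gate, let $x_0$ be (11) with $\Lambda_0=\lambda N^\nu$, $\omega_0=0$ and $t_0=t_0^*$, plus an independent standard Gaussian vector. Here $\alpha,\beta$ are standard Gaussian, and the integer $\nu$ is given by Lemma 3 below. On all other blocks let $x_0$ be standard Gaussian. This defines $\sigma_N$.

Call the thread starting in that split block the *main thread*. For this thread $d_0=0$ and $n_0=[I;\frac12I]x_0+O(1)$, so it leaves the input gate as $x_0+O(1)$. On later visits the input gate acts as the identity up to $O(1)$, as the idle gate always does. For the other threads, (9) and $n_k=O(1)$ also hold at $k=0$.

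**Step 4: One round.**

Put $\phi(x)=x^2/\sqrt{x^2+\rho}$.

**Lemma 3.** There are integers $c_1,\nu$, independent of $N,r_0,\rho,\lambda$, with the following property. Suppose that in round $j$ the main thread enters the program as (11) plus $O(1)$, with parameters $\Lambda_j,\omega_j,t_j$ and $|\omega_j|\le1$. Put

$$\Lambda_j^\circ=\phi\big(g_{\omega_j}(t_j)\Lambda_j\big),\qquad\eta_j=c_1(1+|t_j|)^\nu/\Lambda_j^\circ.$$

Then the output of the cutoff block has norm at most $c_1(1+|t_j|)^\nu(1+\Lambda_j^\circ)$. If $\eta_j\le1$, the thread enters the next round in the same form, with an $O(1)$ bound that does not depend on the previous one, and

$$|t_{j+1}-\Phi_{\omega_j}(t_j)|\le\eta_j,\qquad|\omega_{j+1}|\le\omega_j^2+\eta_j,\qquad|\log(\Lambda_{j+1}/\Lambda_j^\circ)|\le\eta_j. \tag{13}$$

*Proof.* Let $y$ have nonzero orthogonal entries, and let $y'$ have the same number of linearly independent entries. The projections onto their spans satisfy

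$$\|\Pi_{y'}z'-\Pi_yz\|\le\|z'-z\|+\|z\|\,\frac{\|y'-y\|}{\min_i\|y_i\|}. \tag{14}$$

Indeed, $\|\Pi_{y'}-\Pi_y\|$ equals the largest distance from a unit vector in the span of $y$ to the span of $y'$, which is at most the displayed fraction.

We drop the index $j$. By (10) and (14), each program gate turns an error of size $E$ into one of size $O((1+|t|)(1+E))$. The program output is therefore (12) up to an error bounded by a fixed polynomial in $|t|$.

Write (12) as $(\zeta,\xi,z)$. In the cutoff block, compare the actual innovation with $y=(\zeta+v_1,\xi+v_2)$, where $v_1,v_2$ are the current sensor noises, of variance $\rho$. The entries of $y$ are orthogonal, and $\|y_1\|\ge\|\zeta\|$, $\|y_2\|\ge\|\xi\|$. Let $\alpha',\beta'$ be their normalizations. The projection of (12) onto their span is

$$\Lambda^\circ\big(\alpha',\ e^{\omega^\circ}\beta',\ \Phi_\omega(t)\alpha'\big). \tag{15}$$

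Since $\log\phi$ is 2-Lipschitz as a function of $\log x$, we have $|\omega^\circ|\le2\log\cosh\omega\le\omega^2$.

The residual of this projection is $O(\sqrt\rho\,(1+|t|))$, and (5) multiplies it by $-\rho^{-1}$. By (14), the cutoff output is therefore (15) up to a polynomial in $|t|$, uniformly in $\rho$. This proves the first claim.

Apply (14) once more in the cleaning gate. Before its additive $O(1)$ term, the output differs from (15) by at most $E'$, another fixed polynomial in $|t|$. Moreover, this output has exactly the form (11) when $E'/\Lambda^\circ$ is small. Its second entry is orthogonal to the innovation, and all other entries are multiples of the innovation. The only deviation from (11) at the start of the next program thus comes from the additive terms of the cleaning, input and idle gates.

The parameters of a vector $(\zeta,\xi,z)$ of the form (11) are

$$\Lambda=\|\zeta\|,\qquad\omega=\log\frac{\|\xi\|}{\|\zeta\|},\qquad t=\frac{\mathbb E[z\zeta]}{\|\zeta\|^2}.$$

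Hence the new values of $\log\Lambda$, $\omega$ and $t$ differ from those of (15) by $O((1+|t|)E'/\Lambda^\circ)$. Taking $c_1$ and $\nu$ large gives (13). ∎

**Step 5: Small threads converge.**

Let $c_0$ be the uniform bound on $\|n_k\|$ along threads, which holds except at the first step of the main thread. Fix

$$r_0\ge\max\{c_0+1,\ c_12^\nu(1+c_12^\nu\kappa^4)\}.$$

**Lemma 4.** The following holds for all large $\rho$, uniformly in $N$ and $\lambda$. If the main thread ever leaves the cutoff block with norm at most $r_0$, then $\Sigma_k^1$ converges.

*Proof.* By (9), a thread of norm at most $r_0$ next reaches the cutoff block with norm at most some $r_1=O(r_0)$. In that block $\operatorname{Cov}(\iota)\succeq\rho I$, so $\|\Pi d\|\le\|d\|^2/\sqrt\rho$. For large $\rho$, the thread leaves with norm at most

$$r_1^2/\sqrt\rho+r_1/\rho+c_0\le r_0.$$

The set $\mathcal B=\{D\succeq0:\operatorname{Tr}D\le r_0^2\}$ is thus invariant under the return map from one cutoff output to the next. The other threads start at zero, so they also enter $\mathcal B$.

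In each block, (4) gives the next covariance as a smooth function of the current blocks of $D_k$ and $\Sigma_k^2$. Only the function for the cutoff block involves $\rho$. It is smooth in $1/\rho\in[0,\frac12]$. At $1/\rho=0$ it does not depend on $D_k$, because $F=0$ and $G_k=0$ there. Its Lipschitz constant in $D_k$ on bounded sets therefore tends to zero as $\rho\to\infty$. For large $\rho$, every return map is a $\frac12$-contraction of $\mathcal B$.

Since $\Sigma_k^2$ converges, the return maps converge uniformly on $\mathcal B$ to one contraction, which is the same for all threads. Along every thread, the covariance at the cutoff output converges to the fixed point of that contraction. This block of $D_k$ therefore converges as $k\to\infty$, and the other blocks follow by continuity. ∎

Fix such a $\rho$.

**Step 6: Completion of the proof.**

We claim that, if $\lambda\ge2\sqrt\rho$ is large enough, then

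$$|t_j-t_j^*|\le\kappa^{-2},\qquad|\omega_j|\le\kappa^{-2},\qquad\Lambda_j\ge(3/2)^j\lambda N^\nu \tag{16}$$

whenever all steps before $j$ are active. This holds for $j=0$.

Suppose that it holds up to an active $j$. For $l\le j$, (8) and $\Lambda_l\ge2\sqrt\rho$ give $\Lambda_l^\circ\ge1.8\Lambda_l$. Since $|t_l^*|=O(N+l)$, we obtain

$$\eta_l=O\big(\lambda^{-1}(1+l)^\nu(2/3)^l\big).$$

Choose $\lambda$, independently of $N$, so that these bounds sum over all $l\ge0$ to at most $\kappa^{-4}$. Then (13) and Lemma 2 give (16) for $j+1$.

If $N\notin\mathcal N$, every step is active, so $\Lambda_j$ grows exponentially. By (9), the main thread grows exponentially at the intermediate times as well. Since $\Sigma_k^1\succeq D_k$, so does $\|\Sigma_k^1\|$.

If $N\in\mathcal N$, consider the rounds after halting. As long as $\eta_j\le\kappa^{-4}$, Lemma 2 and (13) preserve $|t_j|\le\kappa^{-2}$ and $|\omega_j|\le\kappa^{-2}$. By (8) and $\phi(x)\le x$, we also have $\Lambda_{j+1}\le0.7\Lambda_j$. There is therefore a first round with $\eta_j>\kappa^{-4}$, and in that round $\Lambda_j^\circ<c_12^\nu\kappa^4$. By Lemma 3, the main thread leaves the cutoff block with norm at most $r_0$. Lemma 4 shows that $\Sigma_k^1$ converges.

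The statement about the closed loop follows from Lemma 1. ∎
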